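# Convergence Rate Limits for the Mirror Descent Method: Dual-Space Algorithms and Capacities of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In its dual variable, the mirror descent (MD) method feeds back the composition of two gradient maps. For smooth strongly convex objective and distance generating functions its rate is $1-\Theta(1/\kappa)$, where $\kappa$ is the product of the two condition numbers. We bound how much any deterministic algorithm that only evaluates this composition can improve the rate. For every $\delta\in(0,1)$, if both condition numbers exceed a constant depending on $\delta$, then relative accuracy $\epsilon$ requires $\Omega(\kappa^{1-\delta}\log(1/\epsilon))$ rounds. Any number of parallel evaluations per round is allowed, provided the dimension is large compared with their total number. The bound comes from one pair of functions on a Hilbert space, on which even exact search over the span of all reachable gradients is slow. Its existence is proved by comparing the capacities associated with two time-varying Zames–Falb multipliers.

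## I. Introduction

The mirror descent (MD) method [1] minimizes a function $f$ with the help of a distance generating function $\phi$. If $\bar\phi$ is the conjugate of $\phi$, the iteration is

$$z_{k+1}=z_k-\eta T(z_k),\qquad T=\nabla f\circ\nabla\bar\phi. \tag{1}$$

Li, Laib and Lestas [2] wrote (1) as a Lur'e system with two nonlinearities and analyzed it with integral quadratic constraints (IQCs); see also [3]. Their computations give the rate $(\kappa-1)/(\kappa+1)$, where $\kappa=\kappa_f\kappa_\phi$ is the product of the condition numbers. Quadratic functions show that this rate is tight for (1). Accelerated variants are proposed there as future work.

It is natural to keep the nonlinearity $T$ and replace the integrator in (1) by something better, such as momentum, a quasi-Newton update or a subspace search. We call these algorithms *dual-space methods*. For quadratic functions, $T$ is affine with a positive real spectrum, and Chebyshev iteration reduces $\kappa$ to $\sqrt\kappa$. As far as we know, the classical quadratic bound of order $\sqrt\kappa$ [1] is the best published lower bound for this model.

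Other impossibility results do not settle the question. Accelerated mirror methods [4] evaluate $\nabla f$ at averages of *primal* points, and with restarts they attain the order $\sqrt\kappa$. The lower bounds under relative smoothness of Dragomir et al. [5], and of Aguirre and Ostrovskii [6], also cover primal averaging, so they cannot separate it from dual-space methods. Vasin and Gasnikov [7] obtain exponents above $1/2$ for gradients with relative errors. Their examples are affine maps with nonreal eigenvalues, which cannot be of the form $T$.

This paper makes two contributions. In both, $\delta\in(0,1)$ is arbitrary and $\kappa_f,\kappa_\phi\ge K(\delta)$.

1. We prove that there is a pair $(f,\phi)$ on a Hilbert space for which every point reachable in $k$ rounds of evaluating $T$ and taking linear combinations has relative error at least $4^{-1-k/\kappa^{1-\delta}}$.
2. We deduce the same bound for every deterministic method that makes $Q$ evaluations of $T$ in $k$ rounds, in any dimension $d\ge3Q+2$. No linearity, continuity or span condition is imposed on the method.

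Thus the exponent of $\kappa$ in [2] is optimal for deterministic dual-space methods as both condition numbers grow.

The proof uses the Gram matrix duality of performance estimation [8], [9]. Related duality gives counterexamples for a fixed Lur'e system [10], and interpolation gives worst-case functions for a single gradient map [11]. Here we apply duality to all possible queries at once. The main work is to rule out the resulting multipliers by an estimate that does not depend on the number of queries.

Section II collects preliminaries. Section III derives and analyzes the multipliers, and Section IV proves the lower bounds. Section V treats two examples, and Section VI concludes.

## II. Preliminaries

### A. Notation

The class $S(\mu,L)$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient on a real Hilbert space. Its condition number is $L/\mu$. Logarithms are natural, $\mathbf 1$ is the all-ones vector, and inequalities between real vectors are entrywise. We write $M[x]=\langle x,Mx\rangle$. For families of Hilbert space vectors, $\langle x,My\rangle$ means $\sum_{i,j}M_{ij}\langle x_i,y_j\rangle$.

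### B. Quadratic constraints for gradients

Given distinct indices $i_1,\dots,i_t$, put $i_{t+1}=i_1$ and define the *cycle matrix*

$$M=\sum_{j=1}^t e_{i_j}(e_{i_j}-e_{i_{j+1}})^T.$$

Its rows and columns sum to zero, and $M[x]\ge0$. Its transpose is the matrix of the reversed cycle. We use the following sufficient form of the standard interpolation conditions [9].

**Lemma 1.** *Let $L>1$, and let $(y_i,v_i)$ be a family of pairs in a Hilbert space. If*

$$\langle Mv,y\rangle\ge M[y]+M[v]/L$$

*for every cycle matrix $M$, then some $\psi\in S(1,L)$ satisfies $\nabla\psi(y_i)=v_i$ for all $i$.*

*Proof.* The hypothesis for $M$ and $M^T$ gives $\langle v-y,M(Ly-v)\rangle\ge0$. Put $w_i=(Ly_i-v_i)/(L-1)$. Since closed walks decompose into cycles, the pairs $(w_i,v_i-y_i)$ are cyclically monotone. By Rockafellar's theorem [12], there is a proper closed convex function $\psi_0$ with $v_i-y_i\in\partial\psi_0(w_i)$. Set

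$$\psi(y)=\tfrac12\|y\|^2+\min_w\big\{\psi_0(w)+\tfrac{L-1}{2}\|y-w\|^2\big\}.$$

Then $\psi\in S(1,L)$. At $y_i$ the minimizer is $w_i$, so $\nabla\psi(y_i)=v_i$. ∎

### C. Multipliers and capacities

A finite square matrix $M$ is called a *multiplier* if its off-diagonal entries are nonpositive and its row and column sums are positive. These are the time-varying versions of Zames–Falb multipliers [13]. Transposes, principal submatrices and positive combinations of multipliers are multipliers.

A multiplier has a positive definite symmetric part and an entrywise nonnegative inverse. This gives the *maximum principle*: if $y\ge0$ on a set and $My\ge0$ off that set, then $y\ge0$.

A vector $y$ with $My\ge0$ is an *$M$-potential*, and its *mass* is $\mathbf 1^TMy$. Mass is increasing in $y$, because the column sums are positive. For an index set $P$, let $\Pi_Py$ be the vector that equals $y$ on $P$ and satisfies $M\Pi_Py=0$ off $P$. The map $\Pi_P$ is linear and preserves order.

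The *equilibrium potential* of a set $S$ is $h_S=\Pi_S\mathbf 1$. Its mass is the *capacity* $\operatorname{cap}_M(S)$. The following facts belong to the potential theory of Markov chains (see, e.g., [14]).

**Lemma 2.** *Let $y$ be an $M$-potential, and let $M'$ be the principal submatrix on the complement of $P$.*

1. *The vectors $\min(y,\mathbf 1)$ and $\Pi_Py$ are $M$-potentials bounded above by $y$. The vector $y-\Pi_Py$ is an $M'$-potential whose mass is at most that of $y$.*
2. *We have $0\le h_S\le\mathbf 1$ and $\operatorname{cap}_M(S)=\operatorname{cap}_{M^T}(S)=M[h_S]$.*
3. *If $y\ge t>0$ on $S$, then $\operatorname{cap}_M(S)\le\mathbf 1^TMy/t$.*
4. *If $y\le\mathbf 1$, then $M[y]\le\mathbf 1^TMy$ and $\sum_{i\in S}(My)_i\le\operatorname{cap}_M(S)$.*
5. *If $S\cap P=\emptyset$, then $\operatorname{cap}_M(S)\le\operatorname{cap}_{M'}(S)$.*

*Proof.* Observe that $y'\le y$ and $y'_i=y_i$ imply $(My')_i\ge(My)_i$. The maximum principle gives $\Pi_Py\le y$, and $\mathbf 1$ is a potential. The observation therefore shows that $\Pi_Py$ and $\min(y,\mathbf 1)$ are potentials. Also, $M'(y-\Pi_Py)$ is the restriction of $My$ to the complement of $P$. This proves part 1 and the bounds on $h_S$.

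Let $h_S^*$ be the equilibrium potential for $M^T$. The vectors $Mh_S$ and $M^Th_S^*$ are nonnegative and supported on $S$, where $h_S=h_S^*=1$. Parts 2–4 now follow from the definitions and the identity $\langle My,h_S^*\rangle=\langle y,M^Th_S^*\rangle$.

For part 5, extend the equilibrium potential for $M'$ by zero. It is at most $h_S$ by the maximum principle, and it equals $h_S$ on $S$. Apply the observation and sum over $S$. ∎

### D. Mirror descent and dual-space methods

After scaling and translation, we may assume

$$f\in S(1,\kappa_f),\qquad\bar\phi\in S(1,\kappa_\phi),\qquad z_0=0.$$

The primal point associated with $z$ is $x=\nabla\bar\phi(z)$. The unique zero $z^{\rm opt}$ of $T$ corresponds to the minimizer $x^{\rm opt}$ of $f$.

Both $f-\phi$ and $\kappa\phi-f$ are convex. Hence (1) with $\eta=1/\kappa$ contracts the Bregman divergence $D_\phi(x^{\rm opt},x_k)=D_{\bar\phi}(z_k,z^{\rm opt})$ by the factor $1-1/\kappa$ [15]. Therefore

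$$\|z_k-z^{\rm opt}\|\le\sqrt{\kappa_\phi}\,e^{-k/(2\kappa)}\|z^{\rm opt}\|. \tag{2}$$

Define the nonlinear Krylov spaces

$$\mathcal K_0=\{0\},\qquad\mathcal K_{k+1}=\overline{\operatorname{span}}\big(\mathcal K_k\cup T(\mathcal K_k)\big).$$

A method that takes linear combinations of previous values of $T$ stays in $\mathcal K_k$ for $k$ rounds, however its coefficients are chosen.

## III. Multiplier analysis of dual-space methods

Fix integers $m\ge2$ and $\ell\ge0$, and put $\lambda=6144m^3$ and $n=m^\ell$. Throughout this section we assume

$$\min(\kappa_f,\kappa_\phi)\ge\lambda,\qquad\kappa\ge588\lambda^2(5m\log4m)^\ell. \tag{3}$$

### A. All queries in the form of one Lur'e system

We define disjoint index sets $\mathcal I_1,\mathcal I_2,\dots$, called *levels*. The set $\mathcal I_k$ contains one index $i$ for each finitely supported real row $(H_{ij})_j$ indexed by $\mathcal I_1\cup\dots\cup\mathcal I_{k-1}$. All other entries of $H$ are zero. In particular, $\mathcal I_1$ has one element, whose row is zero.

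The unknowns are a vector $z_*$ and vectors $x_i,u_i$ for all these indices. Put $z_i=\sum_jH_{ij}u_j$, and add an index $*$ with $x_*=u_*=0$. We require

$$\langle Mx,z\rangle\ge M[z]+\frac{M[x]}{\kappa_\phi},\qquad\langle Mx,u\rangle\ge M[x]+\frac{M[u]}{\kappa_f} \tag{4}$$

for every cycle matrix $M$, and

$$\|z_i-z_*\|^2\ge16^{-\lceil k/n\rceil}\|z_*\|^2\qquad(i\in\mathcal I_k). \tag{5}$$

Call $\Omega\subset\bigcup_k\mathcal I_k$ *closed* if $i\in\Omega$ and $H_{ij}\ne0$ imply $j\in\Omega$. Every finite set lies in a finite closed set. Write $\Omega_k=\Omega\cap\mathcal I_k$, and define $\Omega_{\le k}$ and $\Omega_{>k}$ accordingly.

**Lemma 3.** *Suppose that (4)–(5) have no solution with $\|z_*\|=1$ in any Hilbert space. Then there are a nonempty finite closed set $\Omega$, multipliers $F,G$ on $\Omega$, and weights $\pi_i>0$ with the following property. For all $x,u\in\mathbb R^\Omega$ and $\theta\in\mathbb R$, the vector $\tilde z=Hu+\theta\mathbf 1$ satisfies*

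$$\langle Gx,\tilde z\rangle+\langle Fx,u\rangle\le G[\tilde z]+\frac{F[u]}{\kappa_f}+F[x]+\frac{G[x]}{\kappa_\phi}+\sigma, \tag{6}$$

*where*

$$\sigma=\tau\theta^2-\sum_i\pi_i\tilde z_i^2,\qquad\tau=\sum_{k\ge1}16^{-\lceil k/n\rceil}\sum_{i\in\Omega_k}\pi_i>0. \tag{7}$$

*Proof.* The cycle $(i,*)$ in (4) gives $\|x_i\|\le\kappa_\phi\|z_i-z_*\|$ and $\|u_i\|\le\kappa_f\|x_i\|$. By induction on the level, every solution on a closed set satisfies

$$\|x_i\|,\ \|u_i\|\le C_i\|z_*\|,$$

where $C_i$ depends only on $i$.

The Gram matrices of families that satisfy these bounds and $\|z_*\|=1$ form a compact set in the product topology. Each constraint is closed and involves finitely many entries. A solution on a closed set gives an element of this compact set when the remaining unknowns are set to zero. By the finite intersection property, some finite closed $\Omega$ admits no solution with $\|z_*\|=1$. By homogeneity and the bounds above, its only solution is zero.

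On $\Omega$, the constraints are finitely many linear inequalities in the Gram matrix of $(z_*,x,u)$. Their values on the positive semidefinite matrices of trace one form a compact convex set that misses the nonnegative orthant. By separation, a nonnegative combination of the constraints is a negative definite quadratic form in scalar variables $(z_*,x,u)$.

Cycle matrices annihilate constants on both sides. We may therefore subtract $z_*$ from $z$ and delete the row and column $*$. Let $G$ and $F$ be the resulting combinations of cycle matrices, let $\pi$ be the weights of (5), and put $\theta=-z_*$. Adding a small multiple of the identity to $F$ and $G$, and a small constant to $\pi$, preserves negative definiteness. This gives (6). ∎

For the rest of this section, fix data satisfying (6). They will lead to a contradiction in Section IV.

### B. Loop transformation

Put $r=\lambda/\kappa_\phi\le1$ and $s=\lambda/\kappa_f\le1$. Introduce the multipliers

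$$A=\kappa_fF+rG,\qquad B=G+\lambda F,$$

and substitute $u=\kappa_f(p+sq)$ and $\tilde z=q+rp$. The relation between $u$ and $\tilde z$ becomes

$$q+rp=\kappa_fH(p+sq)+\theta\mathbf 1. \tag{8}$$

Given $\theta$, either of $p,q$ can be chosen freely, and (8) determines the other level by level. If $\theta=0$, then $\sigma\le0$, and if in addition one of $p,q$ vanishes on $\Omega_{\le k}$, so does the other.

**Lemma 4.** *If (8) holds, then for every $x$,*

$$\langle x,A^Tp\rangle+\langle Bx+3A^Tp,q\rangle\le2A[p]+\tfrac2\lambda B[x]+\sigma, \tag{9}$$

$$\langle x,B^Tq\rangle+\langle Ax+3B^Tq,p\rangle\le2B[q]+\tfrac2\lambda A[x]+\sigma. \tag{10}$$

*Proof.* The left side of (6) equals $\langle Ax,p\rangle+\langle Bx,q\rangle$. On the right side,

$$G[\tilde z]\le2G[q]+2rG[p],\qquad F[u]/\kappa_f\le2\kappa_fF[p]+2\lambda F[q].$$

Moreover, $F[x]+G[x]/\kappa_\phi$ is at most both $A[x]/\lambda$ and $B[x]/\lambda$. Hence

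$$\langle Ax,p\rangle+\langle Bx,q\rangle\le2A[p]+2B[q]+\tfrac1\lambda\min(A[x],B[x])+\sigma.$$

Replace $x$ by $x+3q$. Since $B[x+3q]\le2B[x]+18B[q]$ and $\lambda\ge18$, this gives (9). Replacing $x$ by $x+3p$ gives (10) in the same way. ∎

For $M\in\{A,B\}$, let $M_k$ be the principal submatrix on $\Omega_{>k}$. Vectors on $\Omega_{>k}$ are extended by zero. Let $\Pi_k^M$ be the map $\Pi_P$ for $M$ and $P=\Omega_{\le k}$. Define

$$\Delta_k=\Pi_k^B-\Pi_k^A,\qquad a_k=\operatorname{cap}_A(\Omega_{\le k}),\qquad b_k=\operatorname{cap}_B(\Omega_{\le k}).$$

The next lemma gives three consequences of Lemma 4 that no longer involve $H$.

**Lemma 5.** *The following hold for every $k\ge0$.*

1. *If $S\subset\Omega_{k+1}$, then $\operatorname{cap}_{A_k}(S)\le7r\operatorname{cap}_{B_k}(S)$.*
2. *With $\theta_0=1-rs>0$,*
$$b_k+\theta_0^2\sum_{i\in\Omega_{\le k}}\pi_i\le7sa_k+\tau\theta_0^2. \tag{11}$$
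3. *For a vector $\beta$ on $\Omega_{>k}$, put $E(\beta)=\langle\beta,(A_k^{-1}+B_k^{-1})\beta\rangle$. Then for every $v\in\mathbb R^\Omega$,*
$$\langle\beta,\Delta_kv\rangle^2\le\frac{64}{\lambda}E(\beta)\min\big(A[\Pi_k^Av],B[\Pi_k^Bv]\big). \tag{12}$$

*Proof.* 1) Let $h$ and $h^*$ be the equilibrium potentials of $S$ for $A_k$ and $B_k^T$, with masses $a$ and $b$. Take $\theta=0$ and $q=-rh^*$. By (8), $p=0$ on $\Omega_{\le k}$ and $p=1$ on $S$. Inequality (10) with $x=2h$ gives

$$-2rb+2a-3rb\le2r^2b+8a/\lambda.$$

Hence $a\le7rb$.

2) Let $h$ and $h^*$ be the equilibrium potentials of $\Omega_{\le k}$ for $B$ and $A^T$. Take $\theta=\theta_0$ and $p=-sh^*$. Induction on the level in (8) shows that $q=1$, $p+sq=0$ and $\tilde z=\theta_0$ on $\Omega_{\le k}$. Inequality (9) with $x=2h$ gives

$$-2sa_k+2b_k-3sa_k\le2s^2a_k+8b_k/\lambda+\sigma.$$

This implies (11).

3) Take $\theta=0$, $p=(A_k^T)^{-1}\beta$ and $x=\Pi_k^Bv-3B_k^{-1}\beta$. Then $q=0$ on $\Omega_{\le k}$ and $Bx+3A^Tp=0$ on $\Omega_{>k}$. The second term of (9) therefore vanishes.

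On $\Omega_{>k}$ we have $Ax=A_k(x-\Pi_k^Ax)$. Since $\Pi_k^Ax=\Pi_k^Av$, the first term of (9) is

$$\langle\beta,x-\Pi_k^Av\rangle=\langle\beta,\Delta_kv\rangle-3\langle\beta,B_k^{-1}\beta\rangle.$$

Also, $A[p]=\langle\beta,A_k^{-1}\beta\rangle$ and $B[x]\le2B[\Pi_k^Bv]+18\langle\beta,B_k^{-1}\beta\rangle$. As $\lambda\ge36$, we obtain

$$\langle\beta,\Delta_kv\rangle\le4E(\beta)+\tfrac4\lambda B[\Pi_k^Bv].$$

This holds for every real multiple of $\beta$, and the discriminant condition gives the bound in (12) involving $B$. Exchanging $A,p$ with $B,q$ and using (10) gives the bound involving $A$. ∎

### C. Comparison of capacities

For an integer $\nu\ge1$ and $R>0$, let $\mathsf C(\nu,R)$ be the statement

$$\operatorname{cap}_{A_k}(S)\le R\operatorname{cap}_{B_k}(S)\quad\text{for all }k\ge0\text{ and }S\subset\Omega_{k+1}\cup\dots\cup\Omega_{k+\nu}.$$

Lemma 5 gives $\mathsf C(1,7r)$. We show that $R$ need only grow almost linearly with $\nu$. The first step is to bound the set on which $\Pi_k^Av$ and $\Pi_k^Bv$ differ.

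**Lemma 6.** *Assume $\mathsf C(\nu,R)$. Let $U\subset\Omega_{k+1}\cup\dots\cup\Omega_{k+\nu}$, and suppose that $\Delta_kv\ge t>0$ on $U$. Then*

$$\operatorname{cap}_{A_k}(U)\le\frac{128(1+2R)}{\lambda t^2}\min\big(A[\Pi_k^Av],B[\Pi_k^Bv]\big).$$

*Proof.* We may assume $U\ne\emptyset$. Let $h$ be the equilibrium potential of $U$ for $A_k$, let $c$ be its mass, and put $\gamma=A_kh$. Then $B_k^{-1}\gamma$ is a $B_k$-potential of mass $c$. Let $U'$ be the part of $U$ where this potential is at least $2R$. Parts 4 and 3 of Lemma 2 give

$$\sum_{i\in U'}\gamma_i\le\operatorname{cap}_{A_k}(U')\le R\operatorname{cap}_{B_k}(U')\le c/2.$$

Let $\beta$ equal $\gamma$ on $U\setminus U'$ and zero elsewhere, so that $\mathbf 1^T\beta\ge c/2$. On the support of $\beta$ we have $A_k^{-1}\beta\le1$ and $B_k^{-1}\beta\le2R$. Hence $E(\beta)\le(1+2R)\mathbf 1^T\beta$. Since $\langle\beta,\Delta_kv\rangle\ge t\,\mathbf 1^T\beta$, the claim follows from (12). ∎

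The next proof integrates equilibrium potentials over level sets, in the manner of Maz'ya's capacitary estimates [16].

**Lemma 7.** *The statement $\mathsf C(\nu,R)$ implies $\mathsf C(m\nu,\,5m\log(4m)R)$.*

*Proof.* Fix $k_0\ge0$, put $k_j=k_0+j\nu$, and let $S\subset\Omega_{k_0+1}\cup\dots\cup\Omega_{k_m}$. Let $v$ be the equilibrium potential of $S$ for $B_{k_0}$, with mass $b$. Put $\alpha=1/(4m)$. We construct $A_{k_0}$-potentials $y_0=0,y_1,\dots,y_m$, with masses $\Gamma_j$, such that

$$v\le y_j+2j\alpha\quad\text{on }\Omega_{\le k_j}. \tag{13}$$

Suppose that $y_j$ has been constructed. Write $k=k_j$ and $W=\Omega_{k+1}\cup\dots\cup\Omega_{k+\nu}$. We treat the two terms of $v=\Pi_k^Bv+v'$ separately.

*The term $\Pi_k^Bv$.* Choose

$$w=v\quad\text{if }R\ge1,\qquad w=\min(y_j,\mathbf 1)\quad\text{if }R<1.$$

In both cases,

$$\Pi_k^Bv\le y_j+2j\alpha+\Delta_kw. \tag{14}$$

In the first case, this holds because (13) gives $\Pi_k^Av\le y_j+2j\alpha$. In the second case, $v\le w+2j\alpha$ on $\Omega_{\le k}$. Thus $\Pi_k^Bv\le\Pi_k^Bw+2j\alpha$, and (14) follows from $\Pi_k^Aw\le y_j$.

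By parts 1 and 4 of Lemma 2, $B[\Pi_k^Bw]\le b$ in the first case and $A[\Pi_k^Aw]\le\Gamma_j$ in the second. Let $U=\{i\in W:(\Delta_kw)_i\ge\alpha\}$. In either case Lemma 6 gives

$$\operatorname{cap}_{A_k}(U)\le\frac{384}{\lambda\alpha^2}(Rb+\Gamma_j)=\frac{Rb+\Gamma_j}{m}. \tag{15}$$

*The term $v'$.* By Lemma 2, $v'$ is a $B_k$-potential of mass at most $b$, and $v'\le\mathbf 1$. The sets $V_t=\{i\in W:v'_i\ge t\}$ therefore satisfy

$$\operatorname{cap}_{A_k}(V_t)\le R\operatorname{cap}_{B_k}(V_t)\le Rb/t. \tag{16}$$

*The next potential.* With equilibrium potentials taken for $A_{k_0}$, set

$$y_{j+1}=y_j+h_U+\int_\alpha^1h_{V_t}\,dt.$$

On $U$ we have $y_{j+1}\ge1\ge v$. On $W\setminus U$ we have $\Delta_kw<\alpha$, and the integral is at least $v'-\alpha$. Together with (14) and $y_{j+1}\ge y_j$, this proves (13) for $j+1$.

By (15), (16) and part 5 of Lemma 2,

$$\Gamma_{j+1}\le\Big(1+\frac1m\Big)\Gamma_j+Rb\Big(\frac1m+\log4m\Big).$$

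Hence $\Gamma_m\le(e-1)m(1/m+\log4m)Rb$. Finally, (13) gives $y_m\ge1/2$ on $S$. Since $1/m\le\frac14\log4m$,

$$\operatorname{cap}_{A_{k_0}}(S)\le2\Gamma_m\le5m\log(4m)Rb.$$

This is the required comparison. ∎

## IV. Lower bounds on the convergence rate

### A. A worst-case pair

**Theorem 1.** *Let $m\ge2$ and $\ell\ge0$ be integers, put $\lambda=6144m^3$ and $n=m^\ell$, and assume (3). There are a real Hilbert space and functions $f\in S(1,\kappa_f)$, $\bar\phi\in S(1,\kappa_\phi)$ on it such that $x^{\rm opt}=0$, $\|z^{\rm opt}\|=1$ and*

$$\operatorname{dist}(z^{\rm opt},\mathcal K_k)\ge4^{-1-k/n}\qquad\text{for all }k\ge0. \tag{17}$$

*For every $\delta\in(0,1)$ there is a constant $K(\delta)$ such that, whenever $\kappa_f,\kappa_\phi\ge K(\delta)$, the integers can be chosen with $n\ge\kappa^{1-\delta}$.*

*Proof.* Suppose that (4)–(5) have no solution with $\|z_*\|=1$, and take the data of Lemma 3. Lemmas 5 and 7 give $\mathsf C(n,R)$ with $R=7r(5m\log4m)^\ell$. Since $rs=\lambda^2/\kappa$, assumption (3) gives $84Rs\le1$.

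Fix $k\ge0$, and let $v$ be the equilibrium potential of $\Omega_{\le k+n}$ for $B$. Then $\Pi_k^Av$ and $\Pi_k^Bv$ are the equilibrium potentials of $\Omega_{\le k}$ for $A$ and $B$. On $W=\Omega_{k+1}\cup\dots\cup\Omega_{k+n}$,

$$1=\Pi_k^Av+\Delta_kv+(v-\Pi_k^Bv).$$

Let $U$ and $V$ be the parts of $W$ where the second and third terms, respectively, are at least $1/4$. Lemmas 2 and 6, together with $\lambda\ge2048$ and $b_k\le b_{k+n}$, give

$$\operatorname{cap}_A(U)\le(1+2R)\min(a_k,b_k)\le a_k+2Rb_{k+n},$$

$$\operatorname{cap}_A(V)\le4Rb_{k+n}.$$

Let $h_U,h_V$ be the equilibrium potentials for $A$. The $A$-potential $2\Pi_k^Av+h_U+h_V$ is at least one on $\Omega_{\le k+n}$. Therefore

$$a_{k+n}\le3a_k+6Rb_{k+n}.$$

Put $c_k=7sa_k+\tau\theta_0^2$. By (11), $b_{k+n}\le c_{k+n}$, so

$$c_{k+n}\le3c_k+42Rs\,c_{k+n}\le3c_k+\tfrac12c_{k+n}.$$

Thus $c_{jn}\le6^jc_0=6^j\tau\theta_0^2$. Using (11) again gives $\sum_{i\in\Omega_{\le jn}}\pi_i\le6^j\tau$. Substitution into (7) yields

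$$\tau\le\sum_{j\ge1}(6/16)^j\tau=\tfrac35\tau,$$

which contradicts $\tau>0$.

Hence (4)–(5) have a solution with $\|z_*\|=1$. Lemma 1 provides $f$ and $\bar\phi$ with $\nabla\bar\phi(z_i)=x_i$ and $\nabla f(x_i)=u_i$ for every index, including $*$. In particular, $z^{\rm opt}=z_*$ and $x^{\rm opt}=0$.

Let $Z_k$ be the span of the vectors $u_i$ of level at most $k$. By construction, $Z_k=\{z_i:i\in\mathcal I_{k+1}\}$, and so $T(Z_k)\subset Z_{k+1}$. Continuity of $T$ gives $\mathcal K_k\subset\overline{Z_k}$. Now (17) follows from (5) and $\lceil(k+1)/n\rceil\le1+k/n$.

For the last assertion, put

$$\delta_m=\frac{\log(5\log4m)}{\log(5m\log4m)},$$

so that $m=(5m\log4m)^{1-\delta_m}$ and $\delta_m\to0$. The largest $\ell$ allowed by (3) gives

$$n\ge\frac{\kappa^{1-\delta_m}}{588\lambda^2m}. \tag{18}$$

Choose $m$ with $\delta_m\le\delta/2$. Then choose $K(\delta)\ge\lambda$ with $K(\delta)^\delta\ge588\lambda^2m$. Since $\kappa\ge K(\delta)^2$, condition (3) holds for $\ell=0$, and (18) gives $n\ge\kappa^{1-\delta}$. ∎

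**Remark 1.** The pair in Theorem 1 depends neither on the method nor on the horizon. The bound holds even if the coefficients are random or are chosen with full knowledge of $f$ and $\phi$. In particular, it holds for the method that minimizes $f(\nabla\bar\phi(z))$ exactly over $\mathcal K_k$.

### B. Arbitrary deterministic methods

A *deterministic dual-space method* on $\mathbb R^d$ submits a finite list of queries in each round. For each query $z$ it receives $T(z)$, $f(x)$ and $\phi(x)$, where $x=\nabla\bar\phi(z)$. It does not receive the vector $x$. Its queries and its output $\hat z$ are arbitrary functions of the answers from earlier rounds.

**Theorem 2.** *Under the assumptions of Theorem 1, consider a deterministic dual-space method on $\mathbb R^d$ that uses $N$ rounds and at most $Q$ queries in total. If $d\ge3Q+2$, there are $f\in S(1,\kappa_f)$ and $\bar\phi\in S(1,\kappa_\phi)$ on $\mathbb R^d$ for which*

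$$\|z^{\rm opt}\|=1,\qquad\|\hat z-z^{\rm opt}\|\ge4^{-1-N/n}.$$

*In particular, if $\kappa_f,\kappa_\phi\ge K(\delta)$, then guaranteeing relative error $\epsilon$ requires*

$$N\ge\kappa^{1-\delta}\Big(\frac{\log(1/\epsilon)}{\log4}-1\Big).$$

*Proof.* We use the resisting oracle argument of [1]. Add an infinite-dimensional orthogonal summand $\mathcal H'$ to the space of Theorem 1, and extend both functions by adding $\frac12\|\cdot\|^2$ on it. The spaces $\mathcal K'_k=\mathcal K_k\oplus\mathcal H'$ satisfy (17) and $T(\mathcal K'_k)\subset\mathcal K'_{k+1}$.

We build a linear isometry $J$ from a growing subspace of $\mathbb R^d$ into the enlarged space. After round $k$, its range lies in $\mathcal K'_k$.

In round $k+1$, first extend $J$ to the span of all the queries. Send the new directions into the part of $\mathcal H'$ orthogonal to the current range. Each query $z$ then has $Jz\in\mathcal K'_k$. Next, use new directions of $\mathbb R^d$ to enlarge the range by the vectors $T(Jz)\in\mathcal K'_{k+1}$. Answer with $J^{-1}T(Jz)$ and the function values belonging to $Jz$.

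Treat the output as a further, unanswered query, so that $J\hat z\in\mathcal K'_N$. Then enlarge the range by $z^{\rm opt}$ and by the vectors $\nabla\bar\phi(Jz)$ for all answered queries. At most $3Q+2$ dimensions have been used. Extend $J$ isometrically to all of $\mathbb R^d$.

The functions $f\circ J$ and $\bar\phi\circ J$ belong to the required classes. The range of $J$ contains both gradients belonging to every query, so these functions reproduce all the answers. For the value of $\phi$, this uses $\phi(x)=\langle x,z\rangle-\bar\phi(z)$. Since $x^{\rm opt}=0$, their dual solution is $J^{-1}z^{\rm opt}$. The claim follows from (17). ∎

**Remark 2.** Dual space preconditioning [17] applies the gradient of a convex function, minimized at the origin, to the gradient of the objective. This is the composition in (1) with the roles of the functions exchanged. Both theorems therefore apply, under the same assumptions, to methods that use only the preconditioned gradient.

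## V. Examples

### A. Equal condition numbers

The numerical examples of [2] take $\kappa_f=\kappa_\phi=\sqrt\kappa$. For large $\kappa$, the choice

$$m=\big\lceil\exp\sqrt{\log\kappa\,\log\log\kappa}\,\big\rceil$$

is admissible. Then (18) gives $n\ge\kappa\exp(-C\sqrt{\log\kappa\log\log\kappa})$ for an absolute constant $C$.

Suppose that a deterministic dual-space method has relative error at most $c\rho^N$ after $N$ rounds, where $c$, $\rho$ and the query budgets do not depend on the dimension. Theorem 2 gives $\rho\ge4^{-1/n}$, and hence

$$\rho\ge1-\kappa^{-1+o(1)}.$$

By (2), the MD method attains this exponent with one query per round.

### B. A distance generating function of bounded condition number

Fix $\delta$ and write $K=K(\delta)$. Given $N\ge1$, take $\kappa_\phi=K$ and $\kappa_f=KN^{1/(1-\delta)}$, so that we may take $n\ge N$. For the pair in Theorem 2, the point $\hat x=\nabla\bar\phi(\hat z)$ is at distance at least $1/16$ from $x^{\rm opt}$. Its objective gap is therefore at least $1/512$.

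Here $L_f=\kappa_f$, $\mu_\phi=1/K$ and $D_\phi(x^{\rm opt},x_0)\le K/2$. Consequently,

$$f(\hat x)-f(x^{\rm opt})\ge\frac1{256K^3}\cdot\frac{L_fD_\phi(x^{\rm opt},x_0)}{\mu_\phi\,N^{1/(1-\delta)}}.$$

Primal averaging attains $O\big(L_fD_\phi(x^{\rm opt},x_0)/(\mu_\phi N^2)\big)$ on the same class [4]. For $\delta<1/2$, it thus outperforms every deterministic dual-space method by a power of $N$ in high dimension, although $\kappa_\phi$ stays fixed.

## VI. Conclusion

When both condition numbers grow and the dimension is unrestricted, deterministic methods that access only the composite gradient map cannot improve the exponent of $\kappa$ in the MD rate. This remains true with arbitrary memory, adaptivity and parallel queries.

The worst-case pair is obtained by duality and compactness and is not explicit, and the thresholds $K(\delta)$ are large. The present argument does not decide whether the factor $\kappa^{o(1)}$ can be removed. It also does not cover randomized methods whose queries leave the spaces $\mathcal K_k$.
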